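# Targeting Fades with Every Item: Tight Query Complexity for a Buyer with Comonotone Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Huang, Shen, and Wang (EC 2021) showed that a seller who chooses which quantiles of the prior to inspect can learn an $\epsilon$-optimal single-item auction from $\tilde O(\epsilon^{-1})$ observations per buyer. With i.i.d. samples the rate is $\epsilon^{-2}$. They left open what targeting achieves in multi-parameter settings.

We study one additive buyer whose $m$ values lie in $[0,1]$ and are *comonotone*, so that a single quantile orders all of them. For every fixed $m\ge2$, the number of exact quantile queries that a randomized adaptive seller needs for additive error $\epsilon$ is
$$\tilde\Theta\big(\epsilon^{-2+2^{1-m}}\big).$$
We also show that $\tilde O(m^2\epsilon^{-2})$ i.i.d. samples suffice. Hence each additional item halves the exponent that targeting saves. With $\lceil\log_2\log_2\epsilon^{-1}\rceil$ items, targeting of any strength saves only a polylogarithmic factor. Deterministic queries need $\Omega(\epsilon^{-2})$ already for two items. In contrast, if the buyer's values are independent, then $\tilde O(m^{3/2}\epsilon^{-1})$ adaptive queries per item suffice.

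## 1 Introduction

Suppose that Erin runs a theater and wants to sell Frank a seat, a dinner, and a backstage tour. She does not know how keen Frank is, but she knows that a keener patron values each of the three at least as much. A data broker keeps records of similar patrons, sorted by keenness. How many records should Erin buy before she designs her offers?

For one item, the answer depends on how the records are selected. With values in $[0,1]$ and additive error $\epsilon$, she needs about $\epsilon^{-2}$ random records [19]. Hu, Huang, Shen, and Wang [18] proposed the *targeted sampling* model, in which the seller names a quantile interval of width at least $\Delta$ and receives a record from it. If $\Delta$ is small enough, about $\epsilon^{-1}$ records suffice. In the case $\Delta=0$ of *targeted queries*, a fixed list of quantiles does the job.

Hu et al. left the multi-parameter setting as a future direction. Erin's problem is a natural first case. Her patrons still lie on a single line, so the top $40\%$ of them is a well-defined group and the oracle needs no change. The prior is determined by $m$ monotone functions of one variable. *Does targeting still reduce the dependence on $\epsilon^{-1}$ from quadratic to linear?*

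We show that it does not, even with two items and unlimited targeting power. We also determine how much of the improvement remains.

### 1.1 Our Contributions

All results concern one additive buyer, values in $[0,1]$, and additive error $\epsilon$ relative to the optimal mechanism, which may use lotteries. Throughout the paper,
$$\rho:=2-2^{1-m}.$$

| Comonotone items | I.i.d. samples | Deterministic queries | Randomized queries |
|---|---|---|---|
| $m=1$ [18, 19] | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-1})$ | $\tilde\Theta(\epsilon^{-1})$ |
| $m=2$ | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-3/2})$ |
| $m=3$ | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-7/4})$ |
| fixed $m\ge2$ | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-\rho})$ |
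| $m=\lceil\log_2\log_2\epsilon^{-1}\rceil$ | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-2})$ |

*Table 1: Sample and adaptive query complexity (Theorems 3.1 and 4.1). The i.i.d. lower bound is the known single-item one.*

#### Lower Bounds

Our lower bound for randomized queries applies to targeted samples for every $\Delta$. In the last row of the table we have $\epsilon^{-\rho}\ge\epsilon^{-2}/4$, so the complexity there is $\tilde\Theta(\epsilon^{-2})$ for all $\Delta\in[0,1]$. The proof has three ingredients.

**Many Rows on One Chain.** Let each item's value be the same number, rounded to a different precision. The discarded digits split the buyers into about $\epsilon^{1-\rho}$ subpopulations, which we call *rows*. The values remain comonotone.

**Separation Lemma.** Although the rows are very close together, one menu can offer each row its own lottery over prices. A seller who knows the prior can therefore tune about $\epsilon^{-1}$ prices in every row.

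**Bending Lemma.** No menu can separate adjacent rows while concentrating its lotteries on a few prices. Hence the seller cannot get by with learning a small part of each row.

#### Upper Bounds

The single-item analysis of [18] rests on revenue monotonicity, which fails with several items [17]. We instead reduce the problem to estimating $\sqrt{\mathbf E[G]}$ for all nonnegative differences $G$ of two utility functions. We estimate these by adaptive stratified sampling. The exponent $\rho$ then arises from a packing bound for convex functions on a chain. The same reduction shows that the linear rate survives when the items are independent.

We do not determine the complexity for fixed $m$ and intermediate $\Delta$, for nonadaptive randomized queries, or for several buyers.

### 1.2 Related Works

Cole and Roughgarden [12] introduced the i.i.d. sample model, and Guo et al. [16] settled it for single-item auctions up to logarithmic factors. Chen et al. [11] introduced quantile queries. For several independent items they obtained constant-factor approximations from nonadaptive queries, and they asked what adaptivity can add. Their paper and [18] are the closest to ours. The lower bounds in both are at most linear in $\epsilon^{-1}$, and we know of no earlier superlinear bound. Pricing queries, which reveal one purchase decision of a fresh buyer, form a different model [20, 21].

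With several items, polynomially many i.i.d. samples suffice for independent values [15] and for certain structured correlations [9], but not for arbitrary correlations [13]. Mechanisms for ordered types under a known prior are studied in, e.g., [7, 10].

We borrow several ideas.

- Counting arguments over menus appear in [2, 13].
- Balseiro et al. [5] showed that lotteries can turn a small slack in incentive constraints into a much larger gain in revenue. Our Separation Lemma exploits the same effect. It creates the slack with a quadratic scoring rule, as in strongly truthful mechanisms [14].
- Discounting a menu to make it robust is standard; see [4, 15].
- The advantage of random over deterministic nodes in numerical integration goes back to Bakhvalov [3].
- Our packing bound is an analogue, for chains, of classical bounds on approximating convex functions [8]. Its shrunken regions are modeled on Macbeath regions; see [1].

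## 2 Preliminaries

### 2.1 Model

A buyer of type $v\in[0,1]^m$ has utility $v\cdot x-p$ for an *option* $(x,p)$. Here $x_j$ is the probability of receiving item $j$ and $p$ is the price. As usual, a truthful and individually rational mechanism is represented by a *menu*: a compact set $M\subseteq[0,1]^m\times[0,m]$ containing $(0,0)$. The buyer takes a best option and breaks ties toward the higher price. We write $\mathrm{Rev}(M,D)$ for the expected payment when $v\sim D$, and $\mathrm{Opt}(D):=\sup_M\mathrm{Rev}(M,D)$.

#### Comonotone Priors

A *chain* is a set that is totally ordered coordinatewise. A prior is *comonotone* if it is the law of $V(q)$, where the quantile $q$ is uniform on $[0,1]$ and each coordinate of $V:[0,1]\to[0,1]^m$ is nonincreasing.

Every distribution on a finite chain is comonotone. For such a prior we let $V(q)$ be the largest $v$ in the support with $\Pr_{v'\sim D}[v'\ge v]\ge q$.

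#### Targeted Samples and Queries

A *targeted query* at $q$ returns $V(q)$. A *targeted sample* returns $V(q)$ for $q$ uniform in a chosen interval of width at least $\Delta$. The case $\Delta=1$ gives i.i.d. samples. A randomized query simulates a targeted sample.

An algorithm *learns* a family of priors if, for each $D$ in the family, it outputs a menu with $\mathrm{Rev}(M,D)\ge\mathrm{Opt}(D)-\epsilon$ with probability at least $2/3$. Algorithms may be adaptive.

### 2.2 Technical Preliminaries

Let $\mathcal U$ be the set of convex functions on $\mathbb R^m$ whose subgradients lie in $[0,1]^m$. The utility function $u(v)=\max_{(x,p)\in M}(v\cdot x-p)$ of any menu belongs to $\mathcal U$. We use four standard facts.

**Hoeffding's inequality.** For independent uniform signs $\sigma_k$ and $y>0$,
$$\Pr\Big[\sum_k\sigma_ka_k\ge y\Big]\le\exp\Big(-\frac{y^2}{2\sum_ka_k^2}\Big).$$

**Relative deviations** (Vapnik and Chervonenkis; see [6, Section 5]). Let $\hat\mu$ be the empirical measure of $N\ge2$ i.i.d. samples from a distribution $\mu$ on $\mathbb R$. With probability at least $2/3$, every interval $I$ satisfies $\big|\sqrt{\mu(I)}-\sqrt{\hat\mu(I)}\big|=O\big(\sqrt{\log N/N}\big)$.

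**John's theorem.** Every nonempty compact convex set in $\mathbb R^m$ contains a possibly degenerate ellipsoid whose $m$-fold dilation about its center contains the set.

**Banach's indicatrix theorem.** If $\psi$ is continuous on a compact interval, then $\int\#\psi^{-1}(y)\,dy$ equals the total variation of $\psi$.

## 3 Lower Bounds: Key Ingredients and Hard Priors

**Theorem 3.1.** *There is an absolute constant $c>0$ such that for all $m\ge2$ and $0<\epsilon\le c/m$, learning comonotone priors requires:*

1. *$\Omega\big(m^{-2}\epsilon^{-\rho}/\log\epsilon^{-1}\big)$ targeted queries, or targeted samples for any $\Delta$; and*
2. *$\Omega(\epsilon^{-2})$ targeted queries if the algorithm is deterministic.*

*The hidden constants are absolute.*

Subsections 3.1 to 3.3 develop the ingredients, and Subsections 3.4 and 3.5 prove the two parts. Fix $\lambda\in[800\epsilon,1600\epsilon]$ such that $1/\lambda$ is a multiple of $144$. By the choice of $c$, we may assume that $m\lambda$ is below any given absolute constant.

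### 3.1 Ingredient 1: Many Rows on One Chain

Consider precisions $0<s_1\le\dots\le s_m=s\le\lambda$ such that each $s_{j+1}/s_j$ is an integer and
$$s_j^2/s_{j+1}\ge36\lambda^2\qquad(1\le j<m).\tag{1}$$
A *row* is a vector $z=(z_1,\dots,z_{m-1})$ with $z_j\in\{0,s_j,\dots,s_{j+1}-s_j\}$. The type $v(t,z)$ with *base value* $t$ in row $z$ is given by
$$v_j=t+z_j+\dots+z_{m-1}\quad(j<m),\qquad v_m=t.$$

A prior is *layered* if it is the law of $v(t,z)$, where:

- the row $z$ is uniformly random;
- $t$ lies in a subset of $[\frac14,\frac12]$, common to all rows, whose points are at least $s$ apart; and
- $\Pr[t=\frac12\mid z]=\frac12$ for every row.

The *revenue curve* of row $z$ is $R_z(r):=r\Pr[t\ge r\mid z]$. Note that $R_z(\frac14)=R_z(\frac12)=\frac14$.

**Lemma 3.2.** *Layered priors are comonotone.*

*Proof.* The offset $v_j-t$ equals $\sum_kz_k$ rounded down to a multiple of $s_j$. It is nondecreasing in $\sum_kz_k$ and lies in $[0,s)$. So ordering the types first by $t$ and then by $\sum_kz_k$ orders every coordinate. ∎

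### 3.2 Ingredient 2: Separation Lemma

A *price set* is a finite subset of $[\frac14,\frac12]$ that contains both endpoints and has gaps at most $6\lambda$. For a point $a$ of a price set, let $a^-$ and $a^+$ be its predecessor and successor.

**Lemma 3.3 (Separation Lemma).** *For any layered prior $D$ and any price sets $P_z$, one for each row,*
$$\mathrm{Opt}(D)\ge\frac m4+\mathbf E_z\sum_{a\in P_z\setminus\{1/4,\,1/2\}}(a^+-a^-)\Big(R_z(a)-\frac14\Big).$$

*Proof.* Define
$$Q(t):=t^2-\frac1{16},\qquad\Phi(z):=\sum_{j<m}\frac{z_j^2}{4s_{j+1}}.$$
For $a\in P_z\setminus\{\frac12\}$, the chord of $Q$ through $a$ and $a^+$ is
$$L_{z,a}(t):=(a+a^+)t-aa^+-\tfrac1{16}=Q(t)+(t-a)(a^+-t).$$
Hence $Q_z:=\max_aL_{z,a}$ satisfies $Q\le Q_z\le Q+9\lambda^2$ on $[\frac14,\frac12]$. On $[a,a^+]$ the maximum is attained by $L_{z,a}$.

**The menu.** For each row $z$, let $b_j:=z_j/(2s_{j+1})\in[0,\frac12)$ and $b_0:=0$. For each $a\in P_z\setminus\{\frac12\}$, offer the option $(z,a)$ whose utility to a type $v$ is
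$$\frac12\sum_{j<m}\Big(v_j-\frac14\Big)+L_{z,a}(v_m)+\sum_{j<m}b_j(v_j-v_{j+1})-\Phi(z).$$
Its allocation is $x_j=\frac12+b_j-b_{j-1}$ for $j<m$ and $x_m=a+a^+-b_{m-1}$. All of these lie in $[0,1]$. Its price is
$$\frac{m-1}8+\frac1{16}+aa^++\Phi(z).$$
Also offer the grand bundle at price $p^*:=\frac{3m}8-\frac1{16}$. This is the highest price in the menu, because $aa^+\le\frac14$ and $\Phi(z)\le\frac14\sum_jz_j\le\frac14$.

**The buyer's choice.** Consider the type $v=v(t,z)$. Its utility for option $(z',a)$ is
$$\frac12\sum_{j<m}\Big(v_j-\frac14\Big)+L_{z',a}(t)+\Phi(z)-\sum_{j<m}\frac{(z_j-z_j')^2}{4s_{j+1}}.$$
If $z'\ne z$, the last sum is at least $9\lambda^2$ by (1). So, apart from the grand bundle, a best option is $(z,a)$ with $a\le t\le a^+$, and its utility is nonnegative.

If $t=\frac12$, write $y:=\sum_j(v_j-t)$. That option gives utility $\frac m8+\frac1{16}+\frac y2+\Phi(z)$. The grand bundle gives $\frac m8+\frac1{16}+y$, which is no less since $\Phi(z)\le y/4$.

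Thus a type with $t=\frac12$ pays $p^*$, and a type with $a\le t<a^+$ pays at least $\frac{m-1}8+\frac1{16}+aa^+$.

**The revenue.** These amounts equal $\sum_{a\in P_z,\,a\le t}\omega_aa$, where
$$\omega_{1/4}=\frac{m-1}2+\frac14+\Big(\frac14\Big)^+,\qquad\omega_{1/2}=\frac m2-\Big(\frac12\Big)^-,\qquad\omega_a=a^+-a^-\ \text{ otherwise}.$$
So row $z$ pays at least $\sum_a\omega_aR_z(a)$ in expectation. The weights sum to $m$, and $R_z=\frac14$ at both endpoints. ∎

### 3.3 Ingredient 3: Bending Lemma

We now bound the revenue of an arbitrary menu $M$ with utility function $u$. For each row $z$ and each *level* $Y\in[0,m]$, define
$$\pi_z(Y):=\max_{0\le r\le1/2}\big\{Yr-u(v(r,z))\big\},$$
and let $r_z(Y)$ be the least maximizer. Then $r_z$ is nondecreasing, $\pi_z(0)\le0$, and $\pi_z(Y)=\pi_z(0)+\int_0^Yr_z$. One may think of $r_z(Y)$ as the marginal price that row $z$ faces at total allocation $Y$. It depends on the menu but not on the prior.

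**Lemma 3.4.** *For any layered prior $D$,*
$$\mathrm{Rev}(M,D)\le\mathbf E_z\int_0^mR_z(r_z(Y))\,dY+ms.$$

*Proof.* Suppose $v=v(t,z)$ chooses $(x,p)$, and let $X=\sum_jx_j$. Then
$$p=v\cdot x-u(v)\le Xt-u(v)+ms\le\int_0^Xr_z(Y)\,dY+ms.$$
Since $X$ is a subgradient of $r\mapsto u(v(r,z))$ at $t$, we have $r_z(Y)\le t$ for all $Y\le X$. Hence $p\le\int_0^mr_z(Y)\mathbf 1[r_z(Y)\le t]\,dY+ms$. Take expectations. ∎

Next suppose that $s_2/s_1$ is a multiple of $3$. Partition the rows into *triples* $\tau=(z^-,z^0,z^+)$ that have consecutive first coordinates and agree elsewhere. The *bend* of a triple is
$$b_\tau(Y):=r_{z^-}(Y)+r_{z^+}(Y)-2r_{z^0}(Y).$$
Say that $r$ is *near* $a$ if $a-\lambda/4\le r\le a$. Fix a finite set $A$ of numbers at least $\lambda$ apart. For $a\in A$, let $W_{\tau,a}$ be the set of levels at which $r_{z^0}$ is near $a$ and $|b_\tau|\ge\lambda$. Let $w_{\tau,a}$ be its measure.

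**Lemma 3.5 (Bending Lemma).** *For any menu, averaging uniformly over the triples,*
$$\mathbf E_\tau\sum_{a\in A}w_{\tau,a}^2\le\frac{24\,m\,s_1^2}{\lambda s_2}.$$

*Proof.* Let $B_\tau:=2\pi_{z^0}-\pi_{z^-}-\pi_{z^+}$, so that $B_\tau'=-b_\tau$ almost everywhere.

**$B_\tau$ is nonnegative and small on average.** Fix $Y$ and $z_2,\dots,z_{m-1}$. The expression $Yr-u(v(r,z))$ is jointly concave in $(r,z_1)$, so $\pi_z(Y)$ is concave in $z_1$.

Changing $z_1$ changes only $v_1$. Thus the increments of $\pi_z(Y)$ over steps of size $s_1$ are nonincreasing and lie in $[-s_1,0]$. Each $B_\tau(Y)$ is the difference of two consecutive increments.

Therefore $B_\tau(Y)\ge0$, and its sum over the $s_2/(3s_1)$ triples with these $z_2,\dots,z_{m-1}$ is at most $s_1$. It follows that
$$\mathbf E_\tau\int_0^mB_\tau\le3ms_1^2/s_2.\tag{2}$$

**A long bend makes $B_\tau$ large.** Split $W_{\tau,a}$ according to the sign of $b_\tau$, and let $I^+_a$ and $I^-_a$ be the convex hulls of the two parts. By monotonicity, $r_{z^0}$ is near $a$ throughout both intervals, so it varies by at most $\lambda/4$ on them.

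Since $r_{z^-}+r_{z^+}$ is nondecreasing, comparing with an earlier point of the positive part gives $b_\tau\ge\lambda/2$ on $I_a^+$. Comparing with a later point of the negative part gives $b_\tau\le-\lambda/2$ on $I_a^-$. In particular, all the intervals $I_a^\pm$ for $a\in A$ are disjoint.

On each such interval $I$, the function $B_\tau$ is nonnegative and monotone, with slope at least $\lambda/2$ in absolute value. So $\int_IB_\tau\ge\lambda|I|^2/4$, and
$$\sum_aw_{\tau,a}^2\le2\sum_a\big(|I_a^+|^2+|I_a^-|^2\big)\le\frac8\lambda\int_0^mB_\tau.$$
Combining this with (2) proves the lemma. ∎

### 3.4 Proof of Theorem 3.1, Part 1

**The precisions.** Let $\theta:=1/48$ and $s:=\theta\lambda/(16m)$. Define
$$S_m:=\frac{s}{324\lambda^2}\ge1,\qquad S_j:=\frac{S_{j+1}}{\lfloor\sqrt{S_{j+1}}\rfloor}\quad(1\le j<m).$$
Then $\sqrt{S_{j+1}}\le S_j\le2\sqrt{S_{j+1}}$, and hence $1\le S_1\le4S_m^{2^{1-m}}$.

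Set $s_j:=324\lambda^2S_j$ for $j\ge2$, and $s_1:=108\lambda^2S_1$. These precisions satisfy (1). Moreover, $s_2/s_1$ is a multiple of $3$ and $s_1^2/s_2\le144\lambda^2$. The number of triples is
$$J=S_m/S_1\ge\tfrac14S_m^{\rho-1}=\Omega\big(\lambda^{1-\rho}/m\big).\tag{3}$$

**The priors.** Let $\ell:=1/(16\lambda)$. Draw an independent uniform sign $\sigma_{\tau,k}$ for each triple $\tau$ and each $0\le k<\ell$. In every row, the base value has atoms at $\frac14$ and $\frac12$. Its *interior* atoms are:

- $\frac14+4k\lambda$ for $0<k<\ell$, in the two outer rows of each triple;
- $\frac14+(4k+2+\sigma_{\tau,k})\lambda$ for $0\le k<\ell$, in the middle row of triple $\tau$.

Choose the masses so that $R_z=\frac14$ at the two endpoints and $R_z=\frac14+\theta\lambda$ at every interior atom. The implied tail probabilities decrease from $1$ to $\frac12$, so this defines a layered prior $D_\sigma$.

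Apply Lemma 3.3 with the atoms of row $z$ as $P_z$. The interior weights $a^+-a^-$ sum to at least $\frac14$, so
$$\mathrm{Opt}(D_\sigma)\ge\frac m4+\frac{\theta\lambda}4.\tag{4}$$

**The revenue of a fixed menu.** Let $A$ consist of the two endpoints and the $2\ell$ possible interior atoms of a middle row. Let $\chi_{\tau,a}=1$ if $a$ is an atom of the middle row of $\tau$, and $\chi_{\tau,a}=-1$ otherwise. We claim that at every level $Y$,
$$\frac13\sum_{z\in\tau}R_z(r_z(Y))-\frac14\le\theta\lambda\sum_{a\in A}\chi_{\tau,a}\mathbf 1[Y\in W_{\tau,a}].\tag{5}$$

If $a$ is the least atom of row $z$ with $a\ge r$, then $R_z(r)\le R_z(a)-(a-r)/2$. So the left side of (5) never exceeds $\theta\lambda$. The sets $W_{\tau,a}$ are disjoint, so the right side is never below $-\theta\lambda$. There are three cases.

1. *Some price $r_z(Y)$ is not near an atom of its row.* The left side is at most $\theta\lambda-\lambda/24=-\theta\lambda$.
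2. *All three prices are near endpoints.* The left side is at most $0$ and the right side is at least $0$.
3. *The prices are near atoms $a_-,a_0,a_+$ of their rows, not all of them endpoints.* If $a_0$ is interior, then $(a_-+a_+-2a_0)/\lambda\equiv2\pmod4$. If $a_0$ is an endpoint, then $|a_-+a_+-2a_0|\ge4\lambda$. Either way $|b_\tau(Y)|\ge2\lambda-\lambda/2$. So $Y\in W_{\tau,a_0}$, and the right side equals $\theta\lambda$.

This proves (5). Together with Lemma 3.4, it gives
$$\mathrm{Rev}(M,D_\sigma)\le\frac m4+\frac{\theta\lambda}{16}+\theta\lambda\,\mathbf E_\tau\sum_a\chi_{\tau,a}w_{\tau,a}.\tag{6}$$

**A menu suits few priors.** By Lemma 3.5, $\mathbf E_\tau\sum_aw_{\tau,a}^2\le Cm\lambda$ with $C=3456$. By Cauchy–Schwarz, the two endpoints contribute at most $\sqrt{2Cm\lambda}\le\frac1{16}$ to the expectation in (6).

Let $w^\pm_{\tau,k}$ denote $w_{\tau,a}$ at $a=\frac14+(4k+2\pm1)\lambda$. If $M$ is $\epsilon$-optimal for $D_\sigma$, then (4), (6), and $\epsilon\le\theta\lambda/16$ imply
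$$\sum_{\tau,k}\sigma_{\tau,k}\big(w^+_{\tau,k}-w^-_{\tau,k}\big)\ge\frac J{16}.$$
The coefficients do not depend on $\sigma$, and their squares sum to at most $CJm\lambda$. By Hoeffding's inequality, this event has probability at most $\exp\big(-J/(512Cm\lambda)\big)$.

**Counting.** Every answer to a query is one of at most $\lambda^{-2}$ types, since there are at most $1/\lambda$ rows and at most $1/\lambda$ base values. Once its random bits are fixed, an algorithm making $N$ queries therefore has at most $\lambda^{-2N}$ possible outputs. It succeeds on $D_\sigma$ with probability at most
$$\lambda^{-2N}\exp\Big(-\frac{J}{512Cm\lambda}\Big).$$
For this to reach $2/3$, we need $N=\Omega\big(J/(m\lambda\log\lambda^{-1})\big)$. Substituting (3) completes the proof. ∎

The oracle enters only through the number of possible answers. So even a data holder who knows the prior must send $\Omega(m^{-2}\epsilon^{-\rho})$ bits to the seller in the worst case.

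### 3.5 Proof of Theorem 3.1, Part 2

It suffices to consider $m=2$, since further items can be given value $0$. Let $s_1=72\lambda^2$ and $s=s_2=144\lambda^2$. Then (1) holds, there are two rows, and $\lambda$ is a multiple of $s$.

Let $D$ be the layered prior in which $t$ is independent of the row, takes the values $\frac14,\frac14+s,\dots,\frac12$, and satisfies $\Pr[t\ge a]=1/(4a)$ at each of them. Each base value below $\frac12$ has mass at most $4s$. By Lemma 3.4, every menu earns at most $\frac12+2s$ on $D$.

Run a deterministic algorithm with at most $1/(64s)$ queries on $D$, and *mark* the base values in its answers. The marked base values below $\frac12$ have total mass at most $\frac1{16}$.

Divide $[\frac14,\frac12)$ into $1/(8\lambda)$ half-open cells of length $2\lambda$. Each half of a cell has mass at least $\lambda$. Let $\mu_k$ be the smaller of the unmarked masses in the two halves of cell $k$. Then $\sum_k\mu_k\ge\frac18-\frac1{16}=\frac1{16}$.

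Obtain $D^+$ by moving mass between the rows at unmarked base values:

- in the upper half of cell $k$, move a total of $\mu_k/2$ from the first row to the second;
- in the lower half, move a total of $\mu_k/2$ from the second row to the first.

Obtain $D^-$ by making the opposite moves. Both priors are layered, and $D=\frac12(D^++D^-)$.

The law of $t$ is unchanged, and so is the mass of every type with a marked base value. Hence the algorithm receives the same answers on $D$, $D^+$, and $D^-$. It outputs the same menu, which earns at most $\frac12+2s$ on one of $D^\pm$.

In each of $D^\pm$, one row has $R_z\ge\frac14+\mu_k/4$ at the midpoint of every cell $k$. Use the midpoints, together with $\frac14$ and $\frac12$, as its price set. For the other row use the cell boundaries, where $R_z=\frac14$. Lemma 3.3 gives
$$\mathrm{Opt}(D^\pm)\ge\frac12+\frac12\sum_k2\lambda\cdot\frac{\mu_k}4\ge\frac12+\frac\lambda{64}>\frac12+2s+\epsilon.$$
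So the algorithm fails on one of the two priors. Since $1/(64s)=\Omega(\epsilon^{-2})$, the claim follows. ∎

## 4 Matching Upper Bounds

**Theorem 4.1.** *Comonotone priors can be learned:*

1. *with $\tilde O(\epsilon^{-\rho})$ randomized adaptive targeted queries, for every fixed $m$; and*
2. *with $\tilde O(m^2\epsilon^{-2})$ i.i.d. samples, or that many deterministic nonadaptive queries.*

*Product priors on $[0,1]^m$, with each marginal queried separately, can be learned:*

3. *with $\tilde O(m^{3/2}\epsilon^{-1})$ randomized adaptive targeted queries per item.*

In Part 1, and in Subsections 4.2 and 4.3, the hidden constants and powers of logarithms may depend on $m$. Elsewhere they are absolute.

### 4.1 Ingredient 1: Square Roots Control Revenue

Let $\mathcal G$ consist of the functions $G=u-u'$ with $u,u'\in\mathcal U$ that are nonnegative on $[0,1]^m$. They are $1$-Lipschitz in the $\ell_1$ norm. For arbitrary priors on $[0,1]^m$, define the pseudometric
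$$d(D,D'):=\sup_{G\in\mathcal G}\Big|\sqrt{\mathbf E_DG}-\sqrt{\mathbf E_{D'}G}\Big|.$$
Let $M_\alpha$ be the menu $M$ with all prices multiplied by $1-\alpha$.

**Lemma 4.2.** *Suppose $d(D,D')\le\eta\le\frac14$. Let $\delta$ be the power of two in $\big(\frac{\eta}{2\sqrt m},\frac{\eta}{\sqrt m}\big]$. If $\mathrm{Rev}(M,D')\ge\mathrm{Opt}(D')-m\delta$, then*
$$\mathrm{Rev}(M_\delta,D)\ge\mathrm{Opt}(D)-O\big(\sqrt m\,\eta\log(m/\eta)\big).$$

*Proof.* Let $u_\alpha$ be the utility function of $M_\alpha$. Let $p_\alpha(v)$ be the undiscounted price of the option that $v$ chooses from $M_\alpha$. Put $f_\alpha:=(u_\alpha-u_0)/\alpha$. Comparing the choices at discounts $0$ and $\alpha$ gives $p_0\le f_\alpha\le p_\alpha$. Therefore
$$\mathrm{Opt}(D')-m\delta\le\mathbf E_{D'}f_\alpha\le\frac{\mathrm{Opt}(D')}{1-\alpha}.\tag{7}$$

For $\alpha\in\{\delta,2\delta,\dots,\frac14\}$, define
$$G_\alpha:=\alpha(f_{2\alpha}-f_\alpha)=\tfrac12(u_0+u_{2\alpha})-u_\alpha.$$
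Since $u_\alpha(v)$ is convex in $\alpha$, we have $G_\alpha\in\mathcal G$. By (7) and $\mathrm{Opt}(D')\le m$, we have $\mathbf E_{D'}G_\alpha\le5m\alpha^2$. Hence
$$\mathbf E_DG_\alpha\le\mathbf E_{D'}G_\alpha+2\eta\alpha\sqrt{5m}+\eta^2.$$
Likewise, $G^*:=u_{1/2}-u_0$ lies in $\mathcal G$ and is at most $m$, so $\mathbf E_DG^*\ge\mathbf E_{D'}G^*-2\eta\sqrt m$.

Telescoping gives $f_\delta=2G^*-\sum_\alpha G_\alpha/\alpha$. Thus
$$\mathbf E_Df_\delta\ge\mathbf E_{D'}f_\delta-O\big(\sqrt m\,\eta\log\delta^{-1}\big)-2\eta^2/\delta.$$
Since $\mathrm{Rev}(M_\delta,D)\ge(1-\delta)\mathbf E_Df_\delta$, inequality (7) yields the claim with $\mathrm{Opt}(D')$ in place of $\mathrm{Opt}(D)$.

Exchanging the roles of the two priors in this conclusion shows that $\mathrm{Opt}(D')\ge\mathrm{Opt}(D)-O(\sqrt m\,\eta\log(m/\eta))$. The lemma follows. ∎

### 4.2 Ingredient 2: Packing Lemma

An affine function $L\le u$ is a *minorant* of $u$, and its *gap* at $v$ is $u(v)-L(v)$. Let $\partial_hu(v)$ be the set of slopes of minorants with gap at most $h$ at $v$. For $u\in\mathcal U$, this is a compact convex subset of $[0,1]^m$.

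Suppose $g$ is a subgradient at $v$, and a minorant has slope $x$ and gap $\gamma$ at $v$. Averaging this minorant with the supporting plane of slope $g$ shows that
$$g+\frac h{h+\gamma}(x-g)\in\partial_hu(v).\tag{8}$$

**Lemma 4.3 (Packing Lemma).** *Let $u\in\mathcal U$ and $0<h\le m$. Let $v^1,v^2,\dots$ be finitely many points of a chain in $[0,1]^m$, with subgradients $g^i$ such that $(g^j-g^i)\cdot(v^j-v^i)\ge h$ for all $i\ne j$. Then*
$$\sum_i\operatorname{diam}\partial_hu(v^i)=O\big(h^{1-\rho}\log^m(2+1/h)\big).$$

*Proof.* Write $T_i:=\partial_hu(v^i)$ and
$$Z_i:=\{y:|(x-g^i)\cdot y|\le h\text{ for all }x\in T_i\}.$$
For a scale $0<\kappa\le1$, consider the convex regions
$$W_i:=\Big\{g^i+\frac{x-g^i}8+\frac1\kappa\Big(v^i+\frac y8\Big):\ x\in T_i,\ y\in Z_i,\ \|y\|_2\le\kappa\Big\}.$$

**The regions are disjoint.** Take points of $W_i$ and $W_j$, given by $(x^i,y^i)$ and $(x^j,y^j)$. Put $\tilde g^i:=g^i+(x^i-g^i)/8$, and define $\tilde g^j$ similarly. The definition of $\partial_h$ gives $(x^j-x^i)\cdot(v^j-v^i)\ge-2h$. So
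$$B:=(\tilde g^j-\tilde g^i)\cdot(v^j-v^i)\ge\tfrac78h-\tfrac28h=\tfrac58h.$$

There is a minorant with slope $\tilde g^i$ and gap exactly $h/8$ at $v^i$. Let $\gamma_{ij}$ be its gap at $v^j$, and define $\gamma_{ji}$ symmetrically. Then $\gamma_{ij}+\gamma_{ji}=B+h/4$.

By (8) and the definition of $Z_i$, we have $|(\tilde g^j-g^i)\cdot y^i|\le h+\gamma_{ji}$. Also $|(\tilde g^i-g^i)\cdot y^i|\le h/8$. Adding these and the symmetric bounds,
$$|(\tilde g^j-\tilde g^i)\cdot(y^j-y^i)|\le B+\tfrac52h.$$
Consequently,
$$(\tilde g^j-\tilde g^i)\cdot\Big(v^j-v^i+\frac{y^j-y^i}8\Big)\ge\tfrac78B-\tfrac5{16}h>0.$$
If the two points coincided, the second factor would equal $-\kappa$ times the first, and the product would be nonpositive. So they are distinct.

**Total volume.** On a chain, the $\ell_1$ distance between two points is the difference of their coordinate sums. So the chain, dilated by $1/\kappa$, is covered by $O(1/\kappa)$ unit balls. Each $W_i$ lies within distance $O(1)$ of $v^i/\kappa$. Hence
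$$\sum_i\operatorname{vol}W_i=O(1/\kappa).\tag{9}$$

**Volume of one region.** Let the ellipsoid that John's theorem gives for $T_i$ have semi-axes $r_1\ge\dots\ge r_m\ge0$ along orthonormal directions $e_1,\dots,e_m$. Then $\operatorname{diam}T_i\le2mr_1$. Moreover, $Z_i$ contains $\pm\frac{h}{2mr_k}e_k$, or the whole axis if $r_k=0$. So $W_i$ contains a cross-polytope along these directions, and
$$\operatorname{vol}W_i=\Omega\Big(\prod_{k=1}^m\max\Big\{r_k,\ \min\Big\{1,\frac h{\kappa r_k}\Big\}\Big\}\Big).\tag{10}$$

**Repeated squaring.** Round each $\max\{r_k,h\}$ down to a number $\beta_k\in\{h,2h,4h,\dots\}$. This divides the points into $O(\log^m(2+1/h))$ classes. Fix a class with $N$ points, and set $\beta_{m+1}:=h$.

For $1\le j\le m$, take $\kappa=h/\beta_{j+1}$. The $k$-th factor in (10) is $\Omega(\beta_k)$ for $k\le j$, and at least $\frac12$ for $k>j$. By (9), there is a constant $C$, depending only on $m$, such that
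$$A_j:=Nh\,\beta_1\cdots\beta_j\le C\beta_{j+1}\qquad(1\le j\le m).$$
Multiplying by $A_j$ gives $(A_j/C)^2\le A_{j+1}/C$ for $j<m$. Also $A_m/C\le h$. Hence $A_1\le Ch^{2^{1-m}}$, that is, $N\beta_1\le Ch^{1-\rho}$.

Every point in the class has $\operatorname{diam}T_i\le4m\beta_1$. Summing over the classes proves the lemma. ∎

It follows that a few supporting planes reproduce all short increments of $u$.

**Lemma 4.4.** *Let $\Gamma\subseteq[0,1]^m$ be a finite chain, $u\in\mathcal U$, and $0<\tau\le w\le1$. There is a maximum $\tilde u$ of $\tilde O(w\tau^{-\rho})$ supporting planes of $u$ such that $e:=u-\tilde u$ satisfies*
$$|e(v)-e(v')|\le\tau\quad\text{whenever }v,v'\in\Gamma\text{ and }\|v-v'\|_1\le w.$$

*Proof.* Start with a supporting plane at any point of $\Gamma$. While some such pair has $e(v)-e(v')>\tau$, add a supporting plane at $v$, with slope $g$ say. Label this step by the $h\in\{\tau,2\tau,4\tau,\dots\}$ for which $h<e(v)\le2h$ just before the addition. Since $0\le e\le m$ on $\Gamma$, there are logarithmically many labels.

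Let $L$ be the plane attaining $\tilde u(v')$ just before the step. Let $x$ be its slope and $\gamma\ge e(v)$ its gap at $v$. By convexity,
$$w\|g-x\|_2\ge(g-x)\cdot(v-v')\ge\gamma-e(v')\ge\gamma-e(v)+\tau.$$
So (8) gives
$$\operatorname{diam}\partial_hu(v)\ge\frac hw\cdot\frac{\gamma-e(v)+\tau}{\gamma-e(v)+3h}\ge\frac\tau{3w}.$$

Now consider two steps with label $h$, at points $v^i$ and $v^j$. The product $(g^j-g^i)\cdot(v^j-v^i)$ is the sum of each plane's gap at the other point. The earlier plane has gap more than $h$ at the later point. So Lemma 4.3 applies, and the number of steps with label $h$ is at most $\frac{3w}\tau\tilde O(h^{1-\rho})=\tilde O(w\tau^{-\rho})$. ∎

### 4.3 Ingredient 3: Stratified Queries

**Algorithm 1 (Stratified empirical distribution).** The input is $0<\eta\le\frac14$.

1. Let $K:=\lceil\eta^{-\rho}\rceil$. Start from the interval $[0,1]$.
2. Bisect an interval $[a,b]$ if $b-a>1/K$. Also bisect it if $\|V(a)-V(b)\|_1>1/K$ and $b-a>\eta^2$. Repeat until neither rule applies, and call the final intervals *strata*.
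3. Query one independent uniformly random quantile in each stratum $c$. Let $X_c$ be the answer and $\mu_c$ the length of the stratum.
4. Output the distribution $E$ that puts mass $\mu_c$ on $X_c$.

The first rule causes at most $2K$ bisections. The second causes at most $mK$ at each of $O(\log\eta^{-1})$ depths. So the algorithm makes $\tilde O(\eta^{-\rho})$ queries.

**Lemma 4.5.** *With probability at least $1-2\eta$, we have $d(D,E)=\tilde O(\eta)$.*

*Proof.* Call a stratum $[a,b]$ *short* if $\|V(a)-V(b)\|_1\le1/K$. All strata have $\mu_c\le1/K$, and those that are not short have $\mu_c\le\eta^2$. Let $E'$ be an independent copy of $E$, with points $X_c'$.

**Symmetrization.** Fix $G\in\mathcal G$, and let $o_c$ be its oscillation over the types in stratum $c$. Then $\mu_co_c\le\max\{K^{-2},m\eta^2\}=m\eta^2$. Since $G\ge0$, the variance of $G(X_c)$ is at most $o_c$ times its mean. So the random variable $\mathbf E_{E'}G$ has mean $\mathbf E_DG$ and variance at most $m\eta^2\,\mathbf E_DG$. By Chebyshev's inequality, with probability at least $\frac12$,
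$$\Big|\sqrt{\mathbf E_{E'}G}-\sqrt{\mathbf E_DG}\Big|\le\sqrt{2m}\,\eta.$$
Given $E$, apply this to a function $G$ witnessing that $d(D,E)$ is large. For every $y$ we get
$$\Pr\big[d(D,E)>y+\sqrt{2m}\,\eta\big]\le2\Pr\big[d(E,E')>y\big].$$
It therefore suffices to show that $d(E,E')=\tilde O(\eta)$ with probability at least $1-\eta$.

Swapping $X_c$ and $X_c'$ according to independent uniform signs $\sigma_c$ preserves the joint law. So fix all the points, and let $E,E'$ be the distributions after the random swaps. Put $a_c:=G(X_c)-G(X_c')$. Then
$$\mathbf E_EG-\mathbf E_{E'}G=\sum_c\mu_c\sigma_ca_c,\qquad\sum_c\mu_c|a_c|\le S:=\mathbf E_EG+\mathbf E_{E'}G.$$
The strata that are not short contribute at most $m\eta^2$ to the first sum, because $\sum_c|a_c|\le m$. From now on, $a$ denotes the vector restricted to the short strata, so $\|a\|_\infty\le1/K$.

**Nets.** For $\tau<1/K$, the vectors $a$ arising from $\mathcal G$ have a $\tau$-net in the $\ell_\infty$ norm of size $\exp\big(\tilde O(\tau^{-\rho}/K)\big)$.

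To see this, write $G=u-u'$. Only increments matter, so we may normalize $u(0)=u'(0)=0$. Apply Lemma 4.4 to both functions with $w=1/K$ and precision $\tau/4$. The planes have coefficients of size $O(m)$. Round these to multiples of $\tau/(8(m+1))$. The increments of each function are then reproduced to within $\tau/2$.

**Chaining.** Let $\tau_k:=2^k\eta^2$, and let $k^*\ge0$ be the least index with $\tau_{k^*}\ge1/K$. Put $a^{k^*}:=0$. For $k<k^*$, obtain $a^k$ from a nearest point of the $\tau_k$-net by zeroing all entries of absolute value at most $2\tau_k$.

Then $\|a^k-a\|_\infty\le3\tau_k$, and $a_c^k\ne0$ only if $|a_c|>\tau_k$. So the link $\xi^k:=a^k-a^{k+1}$ satisfies $(\xi^k_c)^2\le81\tau_k|a_c|$. Hence
$$\sum_c\mu_c^2(\xi_c^k)^2\le81\tau_kS/K.$$

The number of possible links at index $k$ is $\exp\big(\tilde O(\tau_k^{-\rho}/K)\big)$, and $\tau_k^{-\rho}/K\ge1$. Apply Hoeffding's inequality to each link with its own variance, and take a union bound. With probability at least $1-\eta$, all $G\in\mathcal G$ and all $k<k^*$ satisfy
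$$\Big|\sum_c\mu_c\sigma_c\xi_c^k\Big|=\tilde O\Big(\sqrt{\frac{\tau_k^{-\rho}}K\cdot\frac{\tau_kS}K}\Big)=\tilde O\Big(\frac{\eta^{1-\rho}}K\sqrt S\Big)=\tilde O\big(\eta\sqrt S\big).$$
Summing the links gives
$$|\mathbf E_EG-\mathbf E_{E'}G|\le\tilde O\big(\eta\sqrt S\big)+(m+3)\eta^2.$$
If $S\le\eta^2$, the square roots of the two expectations differ by at most $\eta$. Otherwise they differ by at most $|\mathbf E_EG-\mathbf E_{E'}G|/\sqrt S=\tilde O(\eta)$. ∎

### 4.4 Proof of Theorem 4.1

In each case we build a finitely supported distribution $E$, find its optimal menu by linear programming, and discount that menu as in Lemma 4.2. It remains to bound $d(D,E)$.

**Part 1.** Run Algorithm 1 with $\eta=\epsilon/\mathrm{polylog}(\epsilon^{-1})$ and apply Lemma 4.5.

**Part 2.** For deterministic queries, let $E$ be uniform on $V(1/N),V(2/N),\dots,V(1)$. Then $|\mathbf E_DG-\mathbf E_EG|\le m/N$ for all $G\in\mathcal G$. So $d(D,E)\le\sqrt{m/N}$.

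For i.i.d. samples, let $E$ be the empirical distribution. Let $\mu$ and $\hat\mu$ be the laws of $\|v\|_1$ under $D$ and $E$. On the range of $V$, any $G\in\mathcal G$ has the form $\psi(\|v\|_1)$ for a nonnegative $1$-Lipschitz function $\psi$ on $[0,m]$. Let $\mathcal I_y$ be the set of connected components of $\{\psi>y\}$. Then
$$\mathbf E_DG=\int_0^\infty\sum_{I\in\mathcal I_y}\mu(I)\,dy,$$
and the same holds for $E$ and $\hat\mu$. By the triangle inequality in $L^2$,
$$\Big|\sqrt{\mathbf E_DG}-\sqrt{\mathbf E_EG}\Big|^2\le\int_0^\infty\sum_{I\in\mathcal I_y}\Big(\sqrt{\mu(I)}-\sqrt{\hat\mu(I)}\Big)^2dy.$$

Only levels $y$ in the range of $\psi$ contribute, and this range has length at most $m$. Also $|\mathcal I_y|\le1+\#\psi^{-1}(y)$. By Banach's theorem, the integral of $|\mathcal I_y|$ over the range is at most $2m$. The relative deviation bound now gives $d(D,E)=O\big(\sqrt{m\log N/N}\big)$ with probability at least $2/3$.

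In both cases, Lemma 4.2 bounds the revenue loss by $\tilde O(m/\sqrt N)$.

**Part 3.** Run the one-dimensional Algorithm 1, for which $\rho=1$, on each marginal $D_j$. Let $E$ be the product of the outputs $E_j$.

Averaging a function of $\mathcal G$ over all coordinates but one yields a function in the one-dimensional class $\mathcal G$. So replacing the marginals one at a time gives
$$d(D,E)\le\sum_jd(D_j,E_j)=\tilde O(m\eta)$$
with probability at least $1-2m\eta$. By Lemma 4.2, the loss is $\tilde O(m^{3/2}\eta)$. Choosing $\eta=\epsilon/\big(m^{3/2}\,\mathrm{polylog}(m/\epsilon)\big)$ completes the proof. ∎
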